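# Sharp Sample Size Thresholds for the Constrained Likelihood in Covariate Adjusted Precision Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a good initial point, alternating methods estimate a regression matrix and a noise precision matrix at a sample size governed by the Gaussian widths of two convex priors. We ask whether the constrained likelihood program behind these methods has the same property, and show that it does not. With $n$ samples, $d$ covariates and $m$ responses, its global minimizer is accurate for every regression prior of width below $\frac{dm}{\sqrt n}e^{-dm/(2n)}$. This critical width is exact, including its constant. For the $\ell_1$ prior with sparsity $s$, the threshold is $n\log(n/s)=dm$, so sparsity saves only a logarithmic factor. Inaccurate stationary points disappear at a second sharp threshold, $n=dm/4$, when $m$ is large and much smaller than $d$. Below it, a single nonzero coefficient can trap alternating minimization. A weak lower bound on the eigenvalues of the precision matrix removes both failures.

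## I. Introduction

Multivariate regression relates $m$ responses to $d$ covariates through
$$Y=X\Gamma_\star+E, \tag{1}$$
where $X\in\mathbb R^{n\times d}$, $\Gamma_\star\in\mathbb R^{d\times m}$, and the rows of $E$ are independent $\mathcal N(0,\Omega_\star^{-1})$ vectors. Covariate adjusted precision matrix estimation seeks both $\Gamma_\star$ and $\Omega_\star$. The usual approach optimizes the joint likelihood under priors such as sparsity or low rank.

This likelihood is not jointly convex, and its theory is mostly local. Rothman et al. [2] proposed the $\ell_1$-penalized version and an alternating algorithm. Yin and Li [3] and Lee and Liu [4] obtained asymptotic results for suitable local solutions. Lin et al. [5] and Chen et al. [6] analyzed iterations from a good initial point. Ha and Barber [7] treated a low-rank prior, assuming that the initial point is near both the truth and the global optimum. Chen and Banerjee [8] studied a different model, in which all responses share one coefficient vector. Closest to us, Lv, Cui and Liu [1] allowed arbitrary convex constraints. Their iterations need $n\gtrsim(\omega_\Gamma+\omega_\Omega)^2$, where $\omega_\Gamma,\omega_\Omega$ are the Gaussian widths of the descent cones, and their initializer needs $n\gtrsim(m+\omega_\Gamma)^2$.

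Less is known far from the truth. Drton and Richardson [9] found multiple modes in a two-equation regression model, with a probability that vanishes as $n$ grows. With an $\ell_1$ penalty, an unknown variance already causes nonconvexity for one response [10], and Zhao and Feng [11] display a scalar example with several local minima. Loh and Wainwright [12] control all stationary points of losses that satisfy restricted strong convexity. For least squares, Chatterjee [13] characterized the error under any convex constraint, and Al-Ghattas [14] showed that tightening a correct constraint can increase the risk.

These works leave open a basic question about [1]: *how many samples does the constrained likelihood program itself need?* We answer it in three parts.

(1) All stationary points are accurate once $n$ exceeds approximately $dm/4$. The constant $1/4$ is attained by the group norm and by the nuclear norm.

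(2) The global minimizer is accurate once $n\log(n/\omega_\Gamma^2)$ exceeds approximately $dm$. The $\ell_1$ norm attains this threshold. There is therefore a wide range of sample sizes in which the algorithm of [1] succeeds while the exact solution of its program has diverging error.

(3) Every inaccurate stationary point has a nearly singular precision matrix. One additional convex constraint excludes all of them.

The failures occur with exactly tuned constraints and with $n\gg d+m$. They are not caused by interpolation or by an unbounded likelihood.

## II. Model and Algorithm

Write $S(\Gamma)=(Y-X\Gamma)^T(Y-X\Gamma)/n$ and
$$f_n(\Gamma,\Omega)=-\log\det\Omega+\operatorname{tr}(\Omega S(\Gamma)).$$
Let $\mathcal K_\Gamma\ni\Gamma_\star$ and $\mathcal K_\Omega\ni\Omega_\star$ be deterministic closed convex sets, the second consisting of symmetric matrices. We study
$$\min\ f_n(\Gamma,\Omega)\quad\text{s.t.}\quad \Gamma\in\mathcal K_\Gamma,\ \ \Omega\in\mathcal K_\Omega,\ \ \Omega\succ0. \tag{2}$$
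The main case is that of [1]: $\mathcal K_\Gamma=\{\Gamma:\mathcal R(\Gamma)\le\mathcal R(\Gamma_\star)\}$ for a convex regularizer $\mathcal R$, and similarly for $\Omega$.

A feasible pair is *stationary* if
$$\langle\nabla_\Gamma f_n,\widetilde\Gamma-\Gamma\rangle\ge0,\qquad \langle\nabla_\Omega f_n,\widetilde\Omega-\Omega\rangle\ge0\qquad\text{for all }\widetilde\Gamma\in\mathcal K_\Gamma,\ \widetilde\Omega\in\mathcal K_\Omega. \tag{3}$$
These pairs include all local minimizers. They are the positive definite fixed points of the projected gradient iteration in [1]. We also consider the constrained version of the algorithm in [2].

> **Algorithm 1: Alternating Minimization**
>
> Set $\Gamma_0=0$. For $t=0,1,\dots$:
>
> $\quad\Omega_t=\arg\min_{\Omega\in\mathcal K_\Omega,\ \Omega\succ0}f_n(\Gamma_t,\Omega)$,
>
> $\quad\Gamma_{t+1}=\arg\min_{\Gamma\in\mathcal K_\Gamma}f_n(\Gamma,\Omega_t)$.

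An informal calculation explains what can go wrong. Discarding a signal of norm $r$ in one response costs only $\log(1+r^2)$, because the fitted variance of that response absorbs it. Doing so releases part of the budget $\mathcal R(\Gamma_\star)$. Spending that budget on the noise in the other responses gains up to $dm/n$. Comparing the total cost and gain gives the global threshold, and comparing their derivatives gives the stationary one.

## III. Main Theory

Throughout, $m\ge2$, $\|\cdot\|$ is the operator norm, and $c,C$ are positive absolute constants that may change between occurrences.

**Assumption 1.** The matrix $X$ is independent of $E$, and its rows are independent $\mathcal N(0,\Sigma_X)$ vectors with $\Sigma_X\succ0$.

The substitutions $\Gamma\mapsto\Sigma_X^{1/2}\Gamma\Omega_\star^{1/2}$ and $\Omega\mapsto\Omega_\star^{-1/2}\Omega\Omega_\star^{-1/2}$ turn (2) into a program of the same form with $\Sigma_X=I$ and $\Omega_\star=I$. **We work in these coordinates.** Under the eigenvalue bounds of [1], the substitutions change errors and widths by bounded factors only.

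**Definition 1 (Widths and accuracy).** Let $\mathcal C_\Gamma=\operatorname{cone}(\mathcal K_\Gamma-\Gamma_\star)$ and
$$\omega_\Gamma=\mathbb E\sup\{\langle G,\Delta\rangle:\Delta\in\mathcal C_\Gamma,\ \|\Delta\|_F\le1\},$$
where $G$ has independent standard Gaussian entries. Define $\mathcal C_\Omega$ and $\omega_\Omega$ likewise. Using the unit sphere instead of the ball, as in [1], changes a width by at most one. For $u\ge1$, put
$$L=\frac{dm}{n},\qquad \varepsilon=\frac{\omega_\Gamma+\omega_\Omega+u}{\sqrt n},\qquad \beta=\frac{\sqrt d+\sqrt m+2u}{\sqrt n}.$$
A pair is *accurate* if $\|\Gamma-\Gamma_\star\|_F+\|\Omega-\Omega_\star\|_F\le C_1\varepsilon$, where $C_1$ is the absolute constant given by Lemma 2.

Theorems 1 and 5 are non-asymptotic. The other results concern sequences of problems in the following regime.

**Assumption 2.** As $n\to\infty$, we have $(d+m)\log^5n=o(n)$ and $\omega_\Omega=o(\sqrt n)$. The parameter $u$ tends to infinity, with $u^2\le\log n$.

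In this regime, "with high probability" means with probability tending to one. Near either threshold, the first condition holds whenever $\min(d,m)\gg\log^6n$.

The negative results need a prior that permits a large variance in one response:
$$I-e_1e_1^T\in\mathcal K_\Omega. \tag{4}$$
The entrywise ball $\{\|\Omega\|_1\le\|I\|_1\}$ satisfies (4) and contains $0$. On its descent cone, $\|V\|_1\le2\sqrt m\|V\|_F$, so $\omega_\Omega^2\le Cm\log m$. It is therefore admissible in all results below.

### A. The threshold for stationary points

**Theorem 1 (No inaccurate stationary points).** *Under Assumption 1, let $0\in\mathcal K_\Omega$ and $\delta\in(0,1)$. Suppose that $\varepsilon\le c\delta^3$ and*
$$n\ge\frac{1+\delta}{4}\,(m+4)\,(\sqrt d+\sqrt m+2u)^2. \tag{5}$$
*Then, with probability at least $1-Ce^{-u^2}$, every stationary point of (2) is accurate.*

The condition $0\in\mathcal K_\Omega$ holds for all norm balls, seminorm balls and closed cones.

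**Theorem 2 (Traps).** *Let Assumptions 1 and 2 and condition (4) hold. Fix $\delta\in(0,1)$, suppose $L\le2\log n$, and consider one of the following cases:*

1. *$\mathcal R$ is the sum of the Euclidean norms of the rows, and $L\ge4(1+\delta)$.*
2. *$\mathcal R$ is the nuclear norm, $m=o(d)$, and $L\ge4(1+\delta)$.*
3. *$\mathcal R$ is the entrywise $\ell_1$ norm, and $L\ge5$.*

*There is a deterministic $a\to\infty$ such that $\Gamma_\star=ae_1e_1^T$ has $\omega_\Gamma=o(\sqrt n)$ and, with high probability:*

- *program (2) has a local minimizer with $\|\Gamma-\Gamma_\star\|_F\ge\frac23\|\Gamma_\star\|_F$;*
- *every iterate of Algorithm 1 satisfies the same lower bound.*

**Remark 1 (Sharpness).** If $\log^5n\ll m\ll d$, the right side of (5) is $(1+\delta+o(1))dm/4$. Theorems 1 and 2 then match. The range $L>2\log n$ is covered by Theorem 4(ii) with $s=1$, where even the global minimizer is inaccurate.

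**Remark 2 (Role of initialization).** Limit points of two-block alternating minimization are stationary [15]. Under Theorem 1 they are therefore accurate from every starting point. Below $dm/4$, the starting point matters.

### B. The threshold for global minimizers

Define the *critical width*
$$\omega_c=\sqrt n\,\bar L\,e^{-\bar L/2},\qquad \bar L=\max(L,2).$$

**Theorem 3 (Accuracy below the critical width).** *Under Assumptions 1 and 2, fix $\delta\in(0,1)$. Suppose that $\omega_\Gamma=o(\sqrt n)$ and $\omega_\Gamma\le(1-\delta)\omega_c$. With high probability, every feasible pair with $f_n(\Gamma,\Omega)\le f_n(\Gamma_\star,\Omega_\star)$ is accurate. In particular, every global minimizer is accurate.*

**Theorem 4 (Failure above the critical width).** *Let Assumptions 1 and 2 and condition (4) hold, and fix $\delta\in(0,1)$. Consider either of the following cases:*

*(i) A sequence $\bar\omega$ satisfies $(1+\delta)\omega_c\le\bar\omega=o(\sqrt n)$, and*
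$$\mathcal R(\Gamma)=|\Gamma_{11}|+\frac{\sqrt{dm}}{\bar\omega}\,\|\Gamma-\Gamma_{11}e_1e_1^T\|_F.$$

*(ii) $\mathcal R$ is the entrywise $\ell_1$ norm, and an integer $s$ satisfies $(1+\delta)\frac2\pi\omega_c^2\le s\le d$.*

*There is a deterministic $\Gamma_\star$, with $\omega_\Gamma\le\bar\omega+1$ in case (i) and with $s$ nonzero entries in case (ii), for which $\varepsilon\to0$ and, with high probability, every global minimizer satisfies*
$$\|\widehat\Gamma-\Gamma_\star\|_F\ge c/\varepsilon.$$

**Corollary 1 (Sample complexity with the $\ell_1$ prior).** *Under Assumptions 1 and 2, let $\mathcal R$ be the entrywise $\ell_1$ norm, let $1\le s\le d$, and fix $\delta\in(0,1)$.*

*(a) If $dm\le(1-\delta)\,n\log(n/s)$, then for every $s$-sparse $\Gamma_\star$, all global minimizers are accurate with high probability.*

*(b) If $dm\ge(1+\delta)\,n\log(n/s)$ and (4) holds, then for some $s$-sparse $\Gamma_\star$, the error of every global minimizer tends to infinity in probability.*

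**Remark 3 (Comparison with [1]).** Take $s=1$. The initialized algorithm of [1] needs $n\gtrsim m^2+\log d$. The solution of (2) needs $n\approx dm/\log(dm)$ to be accurate uniformly over signals. For $d\gg m\log d$, the second requirement is much larger. Between the two, on the signals of Theorem 4, the algorithm is accurate and does not find the global optimum.

**Remark 4 (Size of the failure).** Let $d=m=s$ and $n\sim d^2/(2\log d)$, with $\ell_1$ priors on both matrices. The signal in Theorem 4 has entries of order $\sqrt{\log d}$. By Lemma 2(i), program (2) has a local minimizer with squared error $O(\log^2d/d)$. Unconstrained least squares has squared error $(2+o(1))\log d$. The global minimizer has squared error at least $cd/\log^2d$. A correct prior is thus much worse here than no prior.

### C. Removing the inaccurate solutions

**Theorem 5 (Eigenvalue floor).** *Under Assumption 1, suppose that $\beta^2\le2/3$ and $\varepsilon\le c$. With probability at least $1-Ce^{-u^2}$, every stationary point is either accurate or satisfies $\lambda_{\min}(\Omega)<C_2(\beta^2+\varepsilon)$, where $C_2$ is an absolute constant.*

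**Remark 5 (A repaired program).** Add the constraint $\Omega\succeq\nu I$, with $C_2(\beta^2+\varepsilon)\le\nu\le1$. This keeps the truth feasible and does not increase $\omega_\Omega$. By Theorem 5, all stationary points of the new program are accurate, whatever the value of $dm/n$.

## IV. Discussion

Gaussian widths describe the joint likelihood near the truth, but the ambient dimension $dm$ governs it far away. Some cases remain open. For stationary points under the $\ell_1$ prior, we only place the threshold between $dm/5$ and $dm/4$ in the regime of Remark 1. Theorems 1 and 2 do not give matching constants when $m$ is bounded or when $m\gtrsim d$. We have not treated $d>n$.

---

# Supplementary Material

## V. Preliminaries

Set
$$A=(X^TX/n)^{1/2},\qquad N=A^{-1}X^TE/n,\qquad S_0=E^TE/n-N^TN.$$
The matrix $\sqrt n\,N$ is standard Gaussian and independent of $X$. For a feasible pair, write
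$$\Delta=\Gamma-\Gamma_\star,\quad D=A\Delta,\quad M=D-N,\quad \widetilde M=\Delta-N,\quad r=\|\Delta\|_F,\quad \rho=\|\Omega-I\|_F.$$
Then $S(\Gamma)=S_0+M^TM$. All our hypotheses imply $n>d+m$, so $A$ and $S_0$ are almost surely positive definite. Hence $f_n$ has compact sublevel sets, and all minima below are attained.

Let $w_1\le\dots\le w_m$ be the eigenvalues of $\Omega$. Define
$$\psi(w)=w-1-\log w,\qquad \Psi(\Omega)=\sum_i\psi(w_i),\qquad J=\sum_i\frac{(w_i-1)^2}{w_i}.$$
We have $\psi(w)\ge(w-1)^2/(2\max(1,w))$ and $w_m\le1+\rho$. Also $J\ge\rho^2/(1+\rho)$. These give
$$\Psi(\Omega)\ge\frac{\rho^2}{2(1+\rho)},\qquad \rho\le J+\sqrt J,\qquad \max(1+\rho,\,1/w_1)\le J+2. \tag{6}$$
For $x\ge0$,
$$\psi(w)+wx\ge\log(1+x),\quad\text{with equality at }w=1/(1+x). \tag{7}$$
The excess loss $F=f_n(\Gamma,\Omega)-f_n(\Gamma_\star,I)$ has two expansions:
$$F=\Psi(\Omega)+\|D\Omega^{1/2}\|_F^2-2\langle D\Omega,N\rangle+\langle E^TE/n-I,\Omega-I\rangle, \tag{8}$$
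$$F=\Psi(\Omega)+\|M\Omega^{1/2}\|_F^2-\|N\|_F^2+\langle S_0-I,\Omega-I\rangle. \tag{9}$$

The next three lemmas are proved in Section IX.

**Lemma 1.** *If $\beta^2\le2/3$, the following hold with probability at least $1-Ce^{-u^2}$:*
$$\|A-I\|\le\beta,\quad \|N\|\le\beta,\quad \big|\|N\|_F-\sqrt L\big|\le\frac{3u}{\sqrt n},\quad \lambda_{\min}\Big(\frac{E^TE}{n}\Big)\ge1-\frac{2\sqrt m+4u}{\sqrt n},$$
*and, for all $\Delta\in\mathcal C_\Gamma$ and $V\in\mathcal C_\Omega$ of Frobenius norm at most one,*
$$|\langle A\Delta,N\rangle|+|\langle A\Delta V,N\rangle|+|\langle E^TE/n-I,V\rangle|\le C\varepsilon.$$

We work on this event from now on. On it, $r^2/30\le\|D\|_F^2\le4r^2$, and
$$|\langle S_0-I,V\rangle|\le(C\varepsilon+\beta\|N\|_F)\|V\|_F\qquad(V\in\mathcal C_\Omega). \tag{10}$$
Since $M-\widetilde M=(A-I)(\widetilde M+N)$, we also have
$$\big|\|MP\|_F-\|\widetilde MP\|_F\big|\le\beta\big(\|\widetilde MP\|_F+\|N\|_F\big)\qquad(\|P\|\le1). \tag{11}$$
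Under Assumption 2, $\beta\log^2n\to0$. As $\sqrt{L/n}\le\beta^2$, it follows that $\|N\|_F^2=L+o(1)$. If moreover $\varepsilon\to0$ and $L\le2\log n$, the coefficient in (10) is $o(1)$.

**Lemma 2.** *Suppose $\beta^2\le2/3$ and $\varepsilon\le c$. On the event of Lemma 1:*

*(i) A feasible pair with $r\le c/\varepsilon$ has $F\ge-C\varepsilon^2$, and it is accurate if $F\le0$.*

*(ii) A stationary point that is not accurate has $r\ge c\varepsilon^{-1/3}$ and $w_1\le C(\beta^2+\varepsilon)$.*

The last lemma separates the logarithmic cost of a few large residual directions from the quadratic cost of the others. For a nonempty set $T\subset\mathbb R^{d\times m}$, let
$$\phi(T)=\inf_Z\mathbb E\operatorname{dist}(N+Z,T),$$
where $Z$ ranges over deterministic matrices and distances are in Frobenius norm.

**Lemma 3.** *Under Assumption 2, let $\varepsilon\to0$ and $L\le2\log n$. Let $\mathcal T$ be a deterministic family of at most $n^4$ nonempty sets. With high probability, every feasible pair with $F\le2\log n$ has $r\le n^3$ and admits a number $y\in[0,\|\widetilde M\|_F^2]$ such that*
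$$F\ge\log\big(1+\|\widetilde M\|_F^2-y\big)+y-L-o(1), \tag{12}$$
$$y\ge\phi(T)^2-o(1)\quad\text{whenever }\Delta\in T\in\mathcal T. \tag{13}$$
*The $o(1)$ terms are uniform over these pairs and sets.*

## VI. Analysis of Stationary Points (Proofs of Theorems 1 and 5)

Theorem 5 follows directly from Lemmas 1 and 2(ii).

For Theorem 1, put $p=\|D\Omega^{1/2}\|_F$ and $q=\|N\Omega^{1/2}\|_F^2$. As in [12], we test (3) at the truth. This gives
$$p^2\le\langle D\Omega,N\rangle,\qquad J\le\langle I-S(\Gamma),\Omega-I\rangle. \tag{14}$$

**Step 1: Bounding $q$.** Condition (5) reads $\beta^2(m+4)\le4/(1+\delta)$. It implies
$$\beta^2\le\tfrac23,\qquad m\beta^2\le\frac{4(1-\beta^2)}{1+\delta},\qquad \|N\|_F\le\sqrt m\,\beta\le2.$$
It also implies $m^2\le4n$, so $m/n\le2\varepsilon$. By Lemma 1,
$$\lambda_{\min}(S_0)\ge1-\beta^2-7\sqrt\varepsilon\ge(1-\beta^2)(1-21\sqrt\varepsilon).$$
Testing (3) at $\widetilde\Omega=0$ gives $\operatorname{tr}(\Omega S(\Gamma))\le m$. Since $S(\Gamma)\succeq S_0$,
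$$q\le\beta^2\operatorname{tr}\Omega\le\frac{m\beta^2}{\lambda_{\min}(S_0)}\le4(1-\delta/4).$$

**Step 2: Completing the square.** The first inequality in (14) is equivalent to
$$\|(D-N/2)\Omega^{1/2}\|_F^2\le q/4.$$
This is the source of the constant $1/4$. Put $x=J+2$, so that $1/w_1\le x$ and $\rho\le x$ by (6). Both $D$ and $M$ are within distance one of $D-N/2$. Therefore
$$\max(\|D\|_F,\|M\|_F)\le\sqrt{(1-\delta/4)x}+1. \tag{15}$$

**Step 3: Bounding $x$.** Substitute $S(\Gamma)=E^TE/n-N^TN+M^TM$ into the second inequality in (14). Dropping nonpositive terms gives $J\le C\varepsilon\rho+q+\|M\|_F^2$. By (15),
$$x\le(1-\delta/4+C\varepsilon)x+2\sqrt x+7.$$
Thus $x\le C/\delta^2$, and (15) gives $r\le C/\delta$. If the constant in $\varepsilon\le c\delta^3$ is small enough, this is below the radius in Lemma 2(ii). The pair is therefore accurate. ∎

## VII. Analysis of the Traps (Proof of Theorem 2)

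Since $L\ge4$, Assumption 2 implies $\min(d,m)\gg\log^5n$. A prime on a matrix denotes deletion of its first row and column. All three norms satisfy
$$\mathcal R(\Gamma)\ge|\Gamma_{11}|+\mathcal R(\Gamma'),$$
with equality when the first row and column vanish. For feasible $\Gamma$, let $\tau=1-\Gamma_{11}/a\ge0$. Then
$$\Delta_{11}=-\tau a,\qquad \Delta\in T_\tau:=\{\Delta:\mathcal R(\Delta')\le\tau a\}.$$

On the descent cone, $\mathcal R(\Delta)\le3\|\Delta\|_F$. In cases 1 and 3, this holds because the norm of $\Delta$ outside the active row or entry is at most its norm there. In case 2, we have $\mathcal R(\Delta')\le|\Delta_{11}|$, and the remaining part of $\Delta$ has rank at most two. Each dual norm is bounded by the operator norm, so $\omega_\Gamma\le3(\sqrt d+\sqrt m)$ and $\varepsilon\to0$.

### A. Choice of the signal

We choose $a$ so that, in probability and uniformly for $\tau\in[0,1]$,
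$$\operatorname{dist}^2(N,T_\tau)/L\to H(\tau),\qquad H(\tau)-H(1)\ge2\theta(1-\tau), \tag{16}$$
where $H\le1$ is continuous and $\theta L\ge1+\delta$. The distances are monotone in $\tau$, so pointwise convergence suffices.

In case 1, take $a=\sqrt{dL}/2$. The vector of row norms of $N'$ is within $O_P(\sqrt{d/n})$ of the constant vector with entries $\sqrt{m/n}$. Projecting that vector onto an $\ell_1$ ball gives $H(\tau)=(1-\tau/2)^2$ and $\theta=1/4$.

In case 2, take $a=\sqrt{mL}/2$. All singular values of $N'$ equal $(1+o_P(1))\sqrt{d/n}$, which gives the same $H$ and $\theta$.

In case 3, let $g\sim\mathcal N(0,1)$ and set
$$b(t)=\mathbb E(|g|-t)_+,\qquad v(t)=\mathbb E\min(g^2,t^2),\qquad a=b(0.6)\,L\sqrt n.$$
Projection onto an $\ell_1$ ball is soft thresholding. The law of large numbers, applied at threshold $t/\sqrt n$, gives $H(b(t)/b(0.6))=v(t)$ and $H(0)=1$. Since $v'(t)=-2t\,b'(t)$, (16) holds with $\theta=0.6\,b(0.6)>0.202$. As $L\ge5$, we may take $\delta=0.01$ in this case.

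In every case, $\log n=o(a^2)$ and $a\le n$ for large $n$.

### B. A low point behind a barrier

By (4) and convexity, $\bar\Omega=\operatorname{diag}(a^{-2},1,\dots,1)$ is feasible. Put $Q(\Gamma)=\|M\bar\Omega^{1/2}\|_F^2$. From (9) and (10),
$$F(\Gamma,\bar\Omega)=2\log a-1+Q(\Gamma)-L+o(1). \tag{17}$$
Let $\bar\Gamma$ have zero first row and column, and let $\bar\Gamma'$ be the projection of $N'$ onto $\{\mathcal R\le a\}$. This matrix is feasible and has $\tau=1$. The first row and column of $N$ have norm at most $\beta$. Thus (11) and (16) give
$$Q(\bar\Gamma)=1+LH(1)+o(L),\qquad F(\bar\Gamma,\bar\Omega)=B+o(L), \tag{18}$$
where $B=2\log a+LH(1)-L$.

Set $\tau_0=1/(1+\delta/2)\ge2/3$. We claim that every feasible pair with $\tau=\tau_0$ satisfies
$$F\ge2\log(\tau_0a)+LH(\tau_0)-L-o(L). \tag{19}$$
This is immediate if $F>2\log n$. Otherwise, apply Lemma 3 with $\mathcal T=\{T_{\tau_0}\}$. By (12), $y=O(\log n)=o(a^2)$. Since $|\widetilde M_{11}|\ge\tau_0a-\beta$, the logarithm in (12) is at least $2\log(\tau_0a)-o(1)$.

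The set $T_{\tau_0}$ is symmetric and convex. Hence $Z\mapsto\mathbb E\operatorname{dist}(N+Z,T_{\tau_0})$ is even and convex, and is minimized at $0$. Gaussian concentration and (16) give $\phi(T_{\tau_0})^2=LH(\tau_0)+o(L)$. Now (12) and (13) prove (19).

Using (16) and $\log\tau_0\ge-(1-\tau_0)/\tau_0$, we obtain, for some $c_\delta>0$ and large $n$,
$$F\ge B+2(1-\tau_0)(\theta L-1/\tau_0)-o(L)\ge B+c_\delta L\qquad\text{on }\{\tau=\tau_0\}. \tag{20}$$
By (18) and (20), a minimizer of $F$ over feasible pairs with $\tau\ge\tau_0$ has $\tau>\tau_0$. It is therefore a local minimizer of (2), and its error is at least $2a/3$.

### C. Analysis of Algorithm 1

We first show that $\Omega_0$ is close to $\bar\Omega$ in a multiplicative sense. Let $U=\bar\Omega^{-1/2}\Omega_0\bar\Omega^{-1/2}$ and $z=\|U-I\|_F$. Let $M_0$ be the value of $M$ at $\Gamma=0$. Optimality of $\Omega_0$ gives
$$0\ge f_n(0,\Omega_0)-f_n(0,\bar\Omega)=\Psi(U)+\langle S_0-I,\Omega_0-\bar\Omega\rangle+\langle W,U-I\rangle,$$
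where $W=\bar\Omega^{1/2}(I+M_0^TM_0)\bar\Omega^{1/2}-I$.

Apply (10) to $\Omega_0-I$ and $\bar\Omega-I$, whose norms are at most $1+z$ and $1$. The middle term is then $o(1)(1+z)$. Next, $M_0\bar\Omega^{1/2}=-(e_1e_1^T+Z)$ with $\|Z\|\le2\beta$ and $\|Z\|_F=O(\sqrt L)$. Therefore
$$\|W\|_F\le a^{-2}+2\|Z\|+\|Z\|\,\|Z\|_F=o(1).$$
By (6), $z^2/(2(1+z))\le o(1)(1+z)$, so $z=o(1)$.

Since $\Gamma_1$ minimizes $\|M\Omega_0^{1/2}\|_F^2$, it follows that
$$Q(\Gamma_1)\le(1+o(1))Q(\bar\Gamma)=1+LH(1)+o(L). \tag{21}$$
On the other hand, (11) and (16) show that every feasible $\Gamma$ with $\tau\le\tau_0$ has
$$Q(\Gamma)\ge\tau^2+LH(\tau)-o(L)\ge1+LH(1)+2(\theta L-1)(1-\tau_0)-o(L).$$
Hence $\Gamma_1$ has $\tau>\tau_0$. By (17) and (21), $F(\Gamma_1,\Omega_1)\le F(\Gamma_1,\bar\Omega)\le B+o(L)$.

Later steps do not increase $F$. For $t\ge1$, convexity in $\Gamma$ keeps $F(\cdot,\Omega_t)$ below the barrier (20) on the whole segment $[\Gamma_t,\Gamma_{t+1}]$. No such segment can cross $\tau=\tau_0$. ∎

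## VIII. Analysis of Global Minimizers

### A. Proof of Theorem 3

If $\mathcal C_\Gamma=\{0\}$, Lemma 2(i) suffices. Otherwise $\omega_\Gamma\ge(2\pi)^{-1/2}$, and $\omega_\Gamma\le\omega_c$ forces $L\le2\log n$ for large $n$. Apply Lemma 3 to the sets
$$T_j=\{\Delta\in\mathcal C_\Gamma:\|\Delta\|_F\le j\},\qquad j=1,\dots,n^3.$$

Let $L_0=(\mathbb E\|N\|_F)^2\in[L-1/n,L]$ and $\Theta=N/\|N\|_F$. For deterministic $Z$,
$$\operatorname{dist}(N+Z,T_j)\ge\|N\|_F+\langle Z,\Theta\rangle-\sup_{\Delta\in T_j}\langle\Delta,\Theta\rangle.$$
The direction $\Theta$ is centered and independent of $\|N\|_F$. The supremum therefore has mean $j\omega_\Gamma/\sqrt{nL_0}$, and
$$\phi(T_j)^2\ge L_0(1-x)_+^2,\qquad x=\frac{j\omega_\Gamma}{\sqrt n\,L_0}. \tag{22}$$

Suppose that, along a subsequence, an inaccurate pair with $F\le0$ exists on the events of Lemmas 1 and 3. By Lemma 2(i), $r\ge c/\varepsilon\to\infty$. By (12), $y\le L+o(1)$. Moreover,
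$$|\langle\Delta,N\rangle|\le(C\varepsilon+\beta\|N\|_F)\,r=o(r),$$
so $\|\widetilde M\|_F^2-y\ge r^2-o(r)$. Taking $j=\lceil r\rceil$ in (12), (13) and (22) yields
$$2\log j+L_0(1-x)_+^2\le L_0+o(1). \tag{23}$$
In particular, $L_0\to\infty$. Also $x>1/L_0$ eventually, since otherwise (23) would give $2\log j\le2+o(1)$.

The hypothesis $\omega_\Gamma\le(1-\delta)\omega_c$ implies
$$2\log j=2\log x+2\log\frac{\sqrt n\,L_0}{\omega_\Gamma}\ge2\log x+L_0+2\delta-o(1).$$
Combining this with (23),
$$2\log x+L_0(1-x)_+^2\le-2\delta+o(1). \tag{24}$$
On $[1/L_0,1/2]$, the left side is at least $L_0/4-2\log L_0>0$. On $[1/2,1]$, it is at least $-4(1-x)+L_0(1-x)^2\ge-4/L_0$. For $x\ge1$, it is nonnegative. Each case contradicts (24). ∎

### B. Proof of Theorem 4

In both cases $\omega_c=o(\sqrt n)$, so $L\to\infty$. Let $\bar\Gamma$ be $A^{-1}N$ with its first column replaced by zero. We choose a signal in the first column that makes $\bar\Gamma$ feasible.

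In case (i), put $\mu=\sqrt{dm}/\bar\omega$ and $\Gamma_\star=ae_1e_1^T$, with $a=(1+\delta)^{1/2}\mu\sqrt L$. On the descent cone, $\mu\|\Delta-\Delta_{11}e_1e_1^T\|_F\le|\Delta_{11}|$. Hence $\omega_\Gamma\le1+\sqrt{dm}/\mu=1+\bar\omega$. Also $\mathcal R(\bar\Gamma)\le(1+o(1))\mu\sqrt L\le a$.

In case (ii), put $a=(1+\delta)^{1/4}\sqrt{2/\pi}\,L\sqrt n$. Let $\Gamma_\star$ have $s$ entries equal to $a/s$ in its first column and zeros elsewhere. On the descent cone, $\|\Delta\|_1\le2\sqrt s\|\Delta\|_F$, so $\omega_\Gamma^2\le Cs\log(dm)=o(n)$. Given $X$, the variable $\|A^{-1}N\|_1$ has mean at most $(1-\beta)^{-1}\sqrt{2/\pi}\,L\sqrt n$. Its standard deviation is $O(\sqrt L)$ by Gaussian concentration. Thus $\|\bar\Gamma\|_1\le a$ with high probability.

In both cases $\varepsilon\to0$, and the definition of $\omega_c$ gives
$$\|\Gamma_\star\|_F^2\le(1+\delta)^{-1/2}e^L.$$
At $\bar\Gamma$, the matrix $M$ vanishes outside its first column, and $\|M\|_F\le(1+\beta)\|\Gamma_\star\|_F+\beta$. Choose
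$$\bar\Omega=\operatorname{diag}\big((1+\|M\|_F^2)^{-1},1,\dots,1\big),$$
which is feasible by (4). Since $-e_1e_1^T\in\mathcal C_\Omega$, Lemma 1 gives $|(S_0)_{11}-1|\le C\varepsilon+\beta^2$. By (7) and (9),
$$F(\bar\Gamma,\bar\Omega)=\log(1+\|M\|_F^2)-L+o(1)\le-\tfrac12\log(1+\delta)+o(1).$$
By Lemma 2(i), no pair with $r\le c/\varepsilon$ attains a value this low. ∎

### C. Proof of Corollary 1

Put $\ell=\log(n/s)$, which tends to infinity because $s\le d$. The descent cone of the $\ell_1$ norm at an $s$-sparse point of $\mathbb R^{dm}$ has squared width at most $Cs\log(edm/s)$ [17, Proposition 3.10].

If $L\le(1-\delta)\ell$, this gives $\omega_\Gamma^2/n\le C\ell e^{-\ell}$, whereas $\omega_c^2/n\ge e^{-(1-\delta)\ell}$ for large $n$. Theorem 3 proves (a).

If $L\ge(1+\delta)\ell$, then $\omega_c^2/n=L^2e^{-L}=o(e^{-\ell})=o(s/n)$. Theorem 4(ii) proves (b). ∎

## IX. Proof of Technical Lemmas

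### A. Proof of Lemma 1

We use three standard Gaussian facts [16, Chapters 5 and 7].

- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- The singular values of a standard Gaussian $n_1\times n_2$ matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$.
- Let $T\ni0$ lie in a Euclidean ball of radius 2 and have Gaussian width $\omega(T)$. Let $(Z_t)_{t\in T}$ be a centered Gaussian process with $Z_0=0$ and $\|Z_t-Z_{t'}\|_{L^2}\le b\|t-t'\|_2$. The Sudakov–Fernique inequality and concentration give, for $u\ge1$,
$$\big\|\sup_T|Z_t|\big\|_{L^{u^2}}\le Cb\,(\omega(T)+u). \tag{25}$$

The first two facts, with $t=2u$, give the first display of the lemma.

Condition on $X$, with $\|A\|\le2$. The processes $\langle A\Delta,N\rangle$ and $\langle A\Delta V,N\rangle$ satisfy (25) with $b=C/\sqrt n$. Their index sets have width at most $\omega_\Gamma+\omega_\Omega$. Markov's inequality bounds both suprema by $C\varepsilon$ with the required probability.

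For the last process, let $\widehat E$ be an independent copy of $E$. By Jensen's inequality, replacing $nI$ by $\widehat E^T\widehat E$ can only increase the moments of $\sup_V|\langle E^TE-nI,V\rangle|$. Since $V$ is symmetric, rotation invariance shows that $\langle E^TE-\widehat E^T\widehat E,V\rangle$ has the same law, as a process, as $2\langle E^T\widehat E,V\rangle$. Apply (25) conditionally on $\widehat E$, with $b=2\|\widehat E\|$. The $L^{u^2}$ norm of $\|\widehat E\|$ is at most $C(\sqrt n+\sqrt m+u)\le C\sqrt n$. Dividing by $n$ and applying Markov's inequality finishes the proof. ∎

### B. Proof of Lemma 2

(i) By (8) and Lemma 1,
$$F\ge\Psi(\Omega)+w_1r^2/30-C\varepsilon(r+\rho+r\rho).$$
Apply (6) to one half of $\Psi$ and (7) to the other. This gives
$$F\ge\tfrac18\min(\rho,\rho^2)+\tfrac12\log(1+r^2/15)-h\rho-C\varepsilon r,\qquad h=C\varepsilon(1+r).$$
When $\varepsilon$ and $\varepsilon r$ are small enough, $h\le1/16$, and so $h\rho\le\min(\rho,\rho^2)/16+4h^2$. Considering $r\le1$ and $1<r\le c/\varepsilon$ separately, we also have
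$$4h^2+C\varepsilon r\le\tfrac14\log(1+r^2/15)+C\varepsilon^2.$$
Therefore
$$F\ge\tfrac1{16}\min(\rho,\rho^2)+\tfrac14\log(1+r^2/15)-C\varepsilon^2,$$
which proves both assertions.

(ii) The inequalities (14) hold at every stationary point. Since $J=\|\Omega^{1/2}-\Omega^{-1/2}\|_F^2$,
$$|\langle D(\Omega-I),N\rangle|=|\langle D\Omega^{1/2},N(\Omega^{1/2}-\Omega^{-1/2})\rangle|\le p\beta\sqrt J. \tag{26}$$
Expanding the second inequality in (14), and using (6) and (26), gives
$$J\le\|D\|_F^2-p^2+2p\beta\sqrt J+C\varepsilon\rho\le4r^2+\beta^2J+C\varepsilon(J+\sqrt J).$$
Because $\beta^2\le2/3$ and $\varepsilon$ is small,
$$J\le C(r^2+\varepsilon^2). \tag{27}$$
The first inequality in (14) gives $w_1r^2/30\le C\varepsilon r(1+\rho)$. By (6) and (27),
$$r\le C\varepsilon(J+2)^2\le C\varepsilon(1+r^2)^2.$$

If $r\le1$, then $r\le C\varepsilon$ and $\rho\le J+\sqrt J\le C\varepsilon$, so the pair is accurate.

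If $r>1$, then $r^3\ge c/\varepsilon$. In this case, (14) and (26) give $p^2\le C\varepsilon r+p\beta\sqrt J$. Hence
$$w_1r^2/30\le p^2\le C\varepsilon r+\beta^2J\le C(\varepsilon+\beta^2)r^2.\qquad∎$$

### C. Proof of Lemma 3

Assumption 2 allows us to choose an integer $k$ with
$$k/\log^3n\to\infty,\qquad k(d+m)\log^2n=o(n).$$

**Splitting the spectrum.** Put $\Psi'=\sum_{i\ge2}\psi(w_i)$ and $\rho'^2=\sum_{i\ge2}(w_i-1)^2$. The first bound in (6), applied to these eigenvalues, gives $\rho'\le1+2\Psi'$. Since $|w_1-1|\le\max(1,\rho')$, we get $\rho\le3+4\Psi'$. By (9) and (10),
$$F\ge\psi(w_1)+\tfrac12\Psi'+\|M\Omega^{1/2}\|_F^2-L-o(1). \tag{28}$$
When $F\le2\log n$, (7) and (28) imply $\log(1+\|M\|_F^2)+\Psi'/2\le5\log n$. In particular, $r$ and $\|\widetilde M\|_F$ are at most $n^3$ for large $n$.

Let $\Pi$ project onto the eigenvectors of the $k$ smallest eigenvalues of $\Omega$, with $\Pi=I$ if $k\ge m$. If $k<m$ and $w_{k+1}<1$, then
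$$k(1-w_{k+1})^2/2\le\Psi'\le10\log n.$$
Hence in all cases $\Omega\succeq w_1\Pi+(1-o(1/\log n))(I-\Pi)$. Using (7) in (28),
$$F\ge\log(1+\|M\Pi\|_F^2)+\big(1-o(1/\log n)\big)\|M(I-\Pi)\|_F^2-L-o(1).$$
This shows that $\|M(I-\Pi)\|_F^2=O(\log n)$, so its coefficient can be replaced by one at a cost of $o(1)$. By (11) and $\beta\log n\to0$, replacing $M$ by $\widetilde M$ in both terms also costs $o(1)$. This proves (12) with
$$y=\|\widetilde M(I-\Pi)\|_F^2=O(\log n).$$

**Removing the low-rank part.** The matrix $Z=\widetilde M\Pi$ has rank at most $k$ and Frobenius norm at most $n^3$. If $\Delta\in T$, then
$$\sqrt y=\|\Delta-N-Z\|_F\ge\operatorname{dist}(N+Z,T).$$
Write such matrices as products of a $d\times k$ and a $k\times m$ matrix, and round the factors to a grid. This gives a deterministic $(1/n)$-net of size at most $\exp(Ck(d+m)\log n)$.

For fixed $Z$ and $T$, the distance is an $n^{-1/2}$-Lipschitz function of $\sqrt n\,N$, with mean at least $\phi(T)$. A union bound over the net and over $\mathcal T$ shows that, with high probability and simultaneously for all pairs and sets under consideration,
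$$\sqrt y\ge\phi(T)-C\sqrt{\frac{k(d+m)\log n}{n}}=\phi(T)-o\big(1/\sqrt{\log n}\big).$$Since $y=O(\log n)$, this proves (13). ∎
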